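\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newtheorem{exmpl}{Example}
\Crefname{thm}{Theorem}{Theorems}
\Crefname{prop}{Proposition}{Propositions}
\Crefname{rmrk}{Remark}{Remarks}
\Crefname{exmpl}{Example}{Examples}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fact}[2]{\par\medskip\noindent\emph{Fact #1: #2}\par\nobreak\smallskip}

\title{The inverse spectral problem for the second variation\\ of optimal control problems}
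\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which infinite sequences occur as the non-zero spectrum of the compact part of the second variation of an optimal control problem with fixed endpoints and data measurable in time. They are those whose determinant $F(z)=\prod(1-z\lambda_j)$ satisfies $|F(z)|\ge c\,|\im z|^n(1+|z|)^{-m}$ for some $c>0$, $n$ and $m$. If finitely many eigenvalues may be added, the least such integer $n$ is the least dimension of the state space. The same condition characterizes the compact self-adjoint operators which have a Volterra perturbation of finite rank. For the unmodified sequence in dimension $n$ we give a series test. It is Krein's criterion for $n=1$, and for $n\ge2$ it is necessary and sufficient up to a logarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} second variation, inverse spectral problem, Volterra operator, finite rank perturbation, Weyl law

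\section*{Introduction}

We study the eigenvalues of the following class of compact operators. Let $X_t,Y_t$ be real $n\times k$ matrices with entries in $L^2[0,1]$, and put
\[
Z_t=\begin{pmatrix}Y_t\\X_t\end{pmatrix},\qquad J=\begin{pmatrix}0&-I_n\\I_n&0\end{pmatrix}.
\]
These data define:
\begin{itemize}
\item an integral operator on $L^2([0,1],\R^k)$,
\begin{equation}\label{eq:K}
Kv(t)=\int_0^tZ_t^*JZ_\tau v(\tau)\,d\tau=\int_0^t(X_t^*Y_\tau-Y_t^*X_\tau)v(\tau)\,d\tau;
\end{equation}
\item the subspace $\cV=\{v:\int_0^1X_tv(t)\,dt=0\}$, on which the form $\langle Ku,v\rangle$ is symmetric.
\end{itemize}
The compression $A$ of $K$ to $\cV$ is compact and self-adjoint. We call it a \emph{second variation with $n$ states and $k$ controls}. Indeed, for an optimal control problem with fixed endpoints on an $n$-dimensional manifold, the Hessian has the form $1+A$ at a regular extremal (in the scalar product given by the Legendre form) and the form $A$ at a totally singular one; see \cite{agrachev,baranzini}. By the \emph{spectrum} of a compact operator we mean its non-zero eigenvalues, repeated according to multiplicity.

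Much is known about the direct problem. For piecewise analytic data, Agrachev \cite{agrachev} showed that the positive and the negative eigenvalues both behave like $\pm\xi/(\pi j)$, where the constant $\xi$ is called the capacity. Baranzini \cite{baranzini} found the leading term when $\xi=0$, and gave an intrinsic description of the pairs $(K,\cV)$. That description uses the time structure of $L^2$, and it does not tell which self-adjoint operators $A$ are obtained. For square integrable data the theory of Liv\v sic and Krein \cite{GK1,GK2} gives a necessary condition: the reciprocals of the eigenvalues are the zeros of an entire function of Cartwright class.

The inverse problem has been understood for one state. There the answer is the convergence of a series, by results of Krein \cite{krein} and de Branges \cite{debranges}. Baranov and Yakubovich \cite{BY} proved that a series of the same kind decides whether a compact self-adjoint operator has a \emph{rank one} perturbation which is a Volterra operator, that is, compact with no non-zero eigenvalue. We know of no earlier characterization for several states, or for higher rank.

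Our main result, \Cref{thm:main}, characterizes all the infinite spectra of second variations. It also characterizes the compact self-adjoint operators of infinite rank which become Volterra after a perturbation of finite rank. It is deduced from \Cref{thm:series}, which extends Krein's series to every $n$. The problem does not reduce to $n=1$ by direct sums: there is a spectrum with two states which is not a finite union of spectra with one state (\Cref{ex:split}). Instead, we obtain every spectrum from a single problem with one state by imposing linear integral constraints.

\Cref{thm:series} is proved in \Cref{sec:series}. In \Cref{sec:main} we prove \Cref{thm:main} and use it to find all the possible Weyl laws with two power terms (\Cref{thm:weyl}). In \Cref{sec:control} we return to control problems, give an isospectral normal form and discuss examples.

Three limitations should be kept in mind. The data we construct are bounded and measurable, as in the setting of \cite{agrachev}, but in general not smooth. We do not prescribe $\dim\ker A$. Finally, for $n\ge2$ the necessary and the sufficient condition of \Cref{thm:series} differ by a logarithmic factor. In borderline cases the least number of states of the unmodified sequence is therefore determined only up to one.

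\section{Overview of the main results}

Throughout, $\Lambda=(\lambda_j)_{j\ge1}$ is an infinite sequence of non-zero real numbers, with $|\lambda_j|$ non-increasing and tending to zero. We put $x_j=1/\lambda_j$ and $N_\pm(r)=\#\{j:0<\pm x_j\le r\}$.

\begin{definition}
The \emph{determinant} of $\Lambda$ is the entire function
\[
F(z)=\lim_{R\to\infty}\prod_{|x_j|\le R}(1-z\lambda_j),
\]
provided that the limit exists locally uniformly. This happens if and only if $\sum\lambda_j^2<\infty$ and $\sum_{|x_j|\le R}\lambda_j$ has a limit.
\end{definition}

We say that $\Lambda$ is \emph{removable with rank $n$} if a compact self-adjoint operator with spectrum $\Lambda$ becomes a Volterra operator after a perturbation of rank at most $n$. The perturbation may be complex. Whenever we prove removability, we do so for every compact self-adjoint operator with spectrum $\Lambda$.

\begin{thm}\label{thm:main}
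The following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda$ is the spectrum of a second variation;
\item[(ii)] $\Lambda$ is removable with some finite rank;
\item[(iii)] $\Lambda$ has a determinant $F$, and there are $c>0$ and positive integers $n,m$ such that
\begin{equation}\label{eq:lower}
|F(z)|\ge c\,\frac{|\im z|^n}{(1+|z|)^m},\qquad z\in\C.
\end{equation}
\end{enumerate}
Moreover, for each fixed $n\ge1$ the following are equivalent:
\begin{itemize}
\item after the addition of finitely many terms, $\Lambda$ is the spectrum of a second variation with $n$ states;
\item after the addition of finitely many terms, $\Lambda$ is removable with rank $n$;
\item \emph{(iii)} holds with this $n$ and some $c,m$.
\end{itemize}
\end{thm}

To treat $\Lambda$ itself in a fixed dimension we need some function theory. A function is of \emph{bounded type} in a half-plane if it is a quotient of two bounded holomorphic functions there. Herglotz functions, which map the upper half-plane to itself, are of bounded type.

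We use the following theorems of Krein, Cartwright and Levinson \cite[Lectures 16, 17]{levin}. An entire function $G\not\equiv0$ of bounded type in the upper and lower half-planes has finite exponential type, equal to $\limsup_{y\to\pm\infty}|y|^{-1}\log|G(iy)|$. If its zeros $x$ are real, then
\begin{equation}\label{eq:cartwright}
G(z)=Cz^le^{i\beta z}\lim_{R\to\infty}\prod_{0<|x|\le R}(1-z/x),\qquad\beta\in\R .
\end{equation}
If moreover $G$ is real, of type $\xi$, then $\beta=0$ and each of the intervals $[0,r]$, $[-r,0]$ contains $\xi r/\pi+o(r)$ zeros.

\begin{definition}
Let $\cC$ be the class of real entire functions $G\not\equiv 0$ which are of bounded type in the upper half-plane and have infinitely many zeros, all real. Write $\|G\|_{x,r}=\max_{|z-x|\le r}|G(z)|$. The \emph{$n$-th weight} of a zero $x\ne0$ of $G$ is
\[
w_n(G,x)=\sup_{0<r\le|x|}r\,\|G\|_{x,r}^{-1/n}.
\]
\end{definition}

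The weight is finite exactly when $x$ has multiplicity at most $n$, and $w_1(G,x)=1/|G'(x)|$. For large zeros, $w_n$ is comparable to $\big((G^{(n)})^2-G^{(n-1)}G^{(n+1)}\big)^{-1/(2n)}$ (\Cref{rk:turan}). When the determinant $F$ of $\Lambda$ belongs to $\cC$, its type $\xi$ is the capacity, and we set
\[
S_n(L)=\sum_{j\le L}|\lambda_j|^3\,w_n(F,x_j).
\]

\begin{thm}\label{thm:series}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda$ has a determinant $F\in\cC$ and that $S_n(L)$ is bounded. Then $\Lambda$ is the spectrum of a second variation with $n$ states. One can take $Z_t$ bounded, $\cV$ of codimension $n$, all the rows of $Y_t$ but the first equal to zero, and $k=2$. If $\xi=0$ one can take $k=1$.
\item[(b)] If $\Lambda$ is the spectrum of a second variation with $n$ states, then it has a determinant $F\in\cC$, and
\[
S_1(L)=O(1)\ \text{ if }n=1,\qquad S_n(L)=o\big((\log L)^{1-1/n}\big)\ \text{ if }n\ge2.
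\]
\item[(c)] Replace $|\lambda_j|^3$ by $\lambda_j^2$ in the definition of $S_n$. Then the hypothesis of \emph{(a)} is sufficient, and the conclusion of \emph{(b)} is necessary, for $\Lambda$ to be removable with rank $n$.
\end{enumerate}
\end{thm}

For $n=1$ these are the criteria of \cite{krein,debranges} and \cite{BY}. For $n\ge2$ the exponent $1-1/n$ in (b) cannot be lowered (\Cref{ex:harmonic}).

The last statement of this section concerns asymptotics.

\begin{thm}\label{thm:weyl}
Let $\xi\ge0$, $0<\alpha<1$ and $\Delta_\pm\in\R$. If $\xi=0$, assume that $\Delta_\pm$ are non-negative and not both zero. There is a second variation with
\begin{equation}\label{eq:twoterm}
N_\pm(r)=\frac\xi\pi\,r+\Delta_\pm r^\alpha+o(r^\alpha)
\end{equation}
if and only if
\begin{equation}\label{eq:cos}
\Delta_++\Delta_-\cos\pi\alpha\ge0\quad\text{and}\quad\Delta_-+\Delta_+\cos\pi\alpha\ge0 .
\end{equation}
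In that case every sequence which satisfies \eqref{eq:twoterm} with remainder $O(1)$ is the spectrum of a second variation.
\end{thm}

\begin{rmrk}
Take $\xi=0$ and $\nu=1/\alpha$, so that the eigenvalues behave like $\pm\xi_\pm(\pi j)^{-\nu}$. For analytic data $\nu$ is an integer, and $\xi_+=\xi_-$ when it is odd \cite{baranzini}. For measurable data every pair $(\xi_+,\xi_-)$ occurs if $\nu\ge2$. If $1<\nu<2$, the pairs which occur are those with $\min\xi_\pm\ge|\cos(\pi/\nu)|^\nu\max\xi_\pm$.

Note also that the sequence $\pm1/(j+\sqrt j)$ has a capacity with remainder of order $1/2$ in the sense of \cite{baranzini}, but violates \eqref{eq:cos}.
\end{rmrk}

\section{Proof of \Cref{thm:series}}\label{sec:series}

The proof rests on two propositions. \Cref{prop:descent} lowers $n$ by one, multiplying by a Herglotz function, and gives sufficiency. \Cref{prop:necessary} estimates a determinant at its critical points, and gives necessity.

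We first fix some notation. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive constants. A \emph{gap} of $G\in\cC$ is a component of $\{s\in\R:G(s)\ne0\}$. If $s$ lies in a gap, \eqref{eq:cartwright} gives
\begin{gather}
\frac{G(z)}{G(s)}=\exp\Big((z-s)\frac{G'(s)}{G(s)}\Big)\prod_x(1+\zeta_x)e^{-\zeta_x},\qquad\zeta_x=\frac{z-s}{s-x},\label{eq:product}\\
\Big(\frac{G'}G\Big)'(z)=-\sum_x\frac1{(z-x)^2},\qquad\im\frac{G'}G(z)=-\sum_x\frac{\im z}{|z-x|^2}.\label{eq:logder}
\end{gather}
In these formulas zeros are repeated according to multiplicity. In all the others, $x$ runs over the distinct zeros. Note that $|G(s+iy)|$ increases with $|y|$. We put
\[
\kappa_x(z)=\frac{1+xz}{x-z}=z+\frac{1+z^2}{x-z},\qquad\text{so that}\qquad\kappa_x'(z)=\frac{1+x^2}{(x-z)^2}.
\]
Finally, $\cC_n$ is the class of those $G\in\cC$ whose zeros all have multiplicity at most $n$ and for which $\sum_{x\ne0}w_n(G,x)/x^2<\infty$.

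\begin{lemma}\label{lem:zn}
Let $x\ne0$ be a zero of $G\in\cC$ and $w=w_n(G,x)$. Then $\|z^nG\|_{x,r}\ge\big(r|x|/(8w)\big)^n$ for all $r>0$, and
\[
\frac w{2|x|}\le w_n(z^nG,x)\le\frac{8w}{|x|}.
\]
\end{lemma}
\begin{proof}
If $r\le2|x|$, then $\|z^nG\|_{x,r}\ge(|x|/2)^n\|G\|_{x,r/4}$. If $r\ge2|x|$, then $\|z^nG\|_{x,r}\ge(r/2)^n\|G\|_{x,|x|}$. This gives the first claim and the upper bound. The lower bound holds because $|z|\le2|x|$ when $|z-x|\le|x|$.
\end{proof}

The next lemma turns information on discs into a lower bound at real points.

\begin{lemma}\label{lem:gap}
Let $s$ lie in a bounded gap of $G\in\cC$. Then one of the endpoints $x$ of the gap satisfies $\|G\|_{x,|s-x|/8}\le|G(s)|$.
\end{lemma}
\begin{proof}
After a reflection we may assume that $G'(s)/G(s)\ge0$. Let $x$ be the left endpoint, and let $z=x+v(s-x)$ with $|v|\le1/8$. Then $\re(z-s)<0$, so the first factor in \eqref{eq:product} has modulus at most one.

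For a zero $x'$ we have $\zeta_{x'}=-\theta(1-v)$, where $\theta=(s-x)/(s-x')\le1$. Hence $q=-\re\zeta_{x'}$ satisfies $q\le9/8$ and $|\zeta_{x'}|^2\le\frac{64}{63}q^2$. The function
\[
\frac{e^{-2q}-1+2q}{q^2}=4\int_0^1(1-u)e^{-2qu}\,du
\]
decreases on $\R$, and exceeds $1.07>\frac{64}{63}$ at $q=9/8$. Therefore $|1+\zeta_{x'}|^2=1-2q+|\zeta_{x'}|^2\le e^{-2q}$. So the remaining factors in \eqref{eq:product} also have modulus at most one.
\end{proof}

\begin{prop}\label{prop:descent}
Let $n\ge2$ and $G\in\cC_n$. Put $\mu_x=w_n(G,x)$ for the zeros $x\ne0$, and $\mu_0=1$ if $G(0)=0$. For any real $h_0$ define
\begin{equation}\label{eq:h}
h(z)=h_0+\sum_x\frac{\mu_x}{1+x^2}\,\kappa_x(z).
\end{equation}
Then $G_1=hG$ belongs to $\cC_{n-1}$ and has the same exponential type as $G$.
\end{prop}
\begin{proof}
The function $h$ is Herglotz, and has simple poles exactly at the zeros of $G$. Its own zeros are real and simple. There is one in each bounded gap, and at most one in an unbounded gap. Hence $G_1\in\cC$, and its zeros have multiplicity at most $n-1$. The type is unchanged because $1/y\lesssim|h(iy)|\lesssim y$ for $y\ge1$.

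Each term of the series for $G_1$ is finite, so we may disregard finitely many zeros. The constants below depend only on $n$.

\fact{1}{If $x\ne0$ is a zero of $G$ and $0<r\le|x|$, then $\|G_1\|_{x,r}\gtrsim(r/\mu_x)^{n-1}$.}
On the circle $|z-x|=r$ we have $|h(z)|\ge|\im h(z)|\ge\mu_x|\im z|/r^2$ and $|r^2-(z-x)^2|=2r|\im z|$. On this circle, therefore,
\[
\big|(r^2-(z-x)^2)\,G(z)\big|\le\frac{2r^3}{\mu_x}\,|G_1(z)|.
\]
The maximum principle gives $\frac34r^2\|G\|_{x,r/2}\le2r^3\mu_x^{-1}\|G_1\|_{x,r}$. Since $\|G\|_{x,r/2}\ge\big(r/(2\mu_x)\big)^n$, the claim follows. In particular $w_{n-1}(G_1,x)\lesssim\mu_x$ at the common zeros of $G$ and $G_1$.

\fact{2}{Let $s$ be the zero of $h$ in a bounded gap of $G$ whose closure does not contain $0$. Then one of the endpoints $x$ of the gap satisfies $w_{n-1}(G_1,s)/s^2\lesssim\mu_x/x^2$.}
Apply \Cref{lem:gap} to $z^nG$, and then \Cref{lem:zn}. For one of the endpoints $x$ we get
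\[
|G(s)|\ge\Big(\frac{|x|\,|s-x|}{64\,|s|\,\mu_x}\Big)^n.
\]
Also $h'(s)\ge\mu_x/(s-x)^2$. Put $\omega=\mu_xs^2/x^2$ and $d=|s|\,|s-x|/|x|$. The product of the two inequalities reads
\[
|G_1'(s)|\gtrsim d^{\,n-2}\omega^{1-n}.
\]
We have to show that $\|G_1\|_{s,r}\gtrsim(r/\omega)^{n-1}$ for $0<r\le|s|$.

Suppose first that $r\le2|s-x|$. Since $|x|\le|s|+|s-x|$, we have $d\ge\frac12\min(|s|,|s-x|)\ge r/4$. The bound then follows from $\|G_1\|_{s,r}\ge r|G_1'(s)|$.

Suppose now that $r>2|s-x|$. Then $|s|/2<|x|<3|s|/2$, so $\omega\asymp\mu_x$ and $r/2\le|x|$. The bound follows from $\|G_1\|_{s,r}\ge\|G_1\|_{x,r/2}$ and Fact 1.

\medskip
Each zero of $G$ is an endpoint of two gaps. Summing the estimates of the two facts we get $G_1\in\cC_{n-1}$.
\end{proof}

We turn to necessity. By a \emph{critical point} of $G\in\cC$ we mean a real $p$ with $G'(p)=0\ne G(p)$. By \eqref{eq:logder} each gap contains at most one. Put
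\[
\rho_p=\Big|\frac{G(p)}{G''(p)}\Big|^{1/2},\qquad U_{px}=\frac{\rho_p}{|p-x|}.
\]
The first formula in \eqref{eq:logder} shows that
\begin{equation}\label{eq:rows}
\sum_xU_{px}^2\le1,\qquad\text{and}\qquad\rho_p=o(|p|)\ \text{ as }|p|\to\infty .
\end{equation}
For polynomials, the stochastic matrix linking zeros and critical points is familiar from \cite{malamud,pereira}. We need a bound on the decay of its columns.

\begin{lemma}\label{lem:columns}
For every zero $x$ we have $\sum_pU_{px}^2\le8$. For every finite set $P$ of critical points we have $\sum_{p\in P}U_{px}\lesssim\log(1+\#P)$, with an absolute constant.
\end{lemma}
\begin{proof}
By \eqref{eq:logder}, $G/G'$ is a Herglotz function. Its residue at $p$ is $-\rho_p^2$. If $[x-D,x+D]$ contains $l$ zeros, then $|(G'/G)(x+iD)|\ge l/(2D)$, and so
\[
\frac D2\sum_{|p-x|\ge D}U_{px}^2\le\sum_p\frac{D\rho_p^2}{(p-x)^2+D^2}\le\im\frac G{G'}(x+iD)\le\frac{2D}l .
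\]
List the critical points $p_1,p_2,\dots$ by increasing distance from $x$, and take $D=|p_i-x|$. Then $l\ge\max(1,i-1)\ge i/2$, and we get $\sum_{j\ge i}U_{p_jx}^2\le8/i$. The case $i=1$ is the first claim.

By the Cauchy--Schwarz inequality, any set of at most $i$ indices, all of them at least $i$, contributes at most $\sqrt8$ to $\sum_jU_{p_jx}$. We apply this to each dyadic block of indices below $\#P$, and once more to the remaining elements of $P$.
\end{proof}

We now attach a critical point to each zero. Recall that the Laguerre--P\'olya class is the closure of the real polynomials with real zeros, for locally uniform convergence. It contains $\cC$, is stable under differentiation, and consists of the functions $Cu^le^{-au^2+bu}\prod(1-u/u_j)e^{u/u_j}$ with real parameters, $a\ge0$ and $\sum u_j^{-2}<\infty$ \cite[Chapter VIII]{levinzeros}.

\begin{lemma}\label{lem:critical}
Suppose that the zeros of $G\in\cC$ have multiplicity at most $n$. To each zero $x\ne0$ one can assign a critical point $p=p(x)$ such that
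\[
|p-x|\le C_n\rho_p,\qquad w_n(G,x)\le C_n\,\rho_p\,|G(p)|^{-1/n},
\]
where $C_n$ depends only on $n$. Each critical point is used at most $C_n^2$ times, and $p(x)/x\to1$ as $|x|\to\infty$.
\end{lemma}
\begin{proof}
Write $G(x+u)=\sum_{l\ge1}a_lu^l$. Some $a_l$ with $l\le n$ is non-zero, and $G$ is not a polynomial. By continuity there is $r_0>0$ with
\[
\max_{l\le n}|a_l|r_0^l=\max_{l>n}|a_l|r_0^l=:B.
\]
Cauchy's inequalities give $\|G\|_{x,r}\ge B(r/r_0)^n$ for all $r$. Thus $w_n(G,x)\le r_0B^{-1/n}$. The function $g(u)=G(x+r_0u)/B=\sum g_lu^l$ satisfies
\begin{equation}\label{eq:normalized}
g_0=0,\qquad\max_{l\le n}|g_l|=\max_{l>n}|g_l|=1 .
\end{equation}

The functions of $\cC$ which satisfy \eqref{eq:normalized} form a relatively compact family of entire functions, by the classical argument of Lindwart and P\'olya. Indeed, any sequence of them has a subsequence converging in the unit disc to a non-zero limit. Fix a real $s$ where the limit does not vanish. Since $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$, formulas \eqref{eq:product} and \eqref{eq:logder} bound the subsequence on every compact set. Let $\mathcal G$ be the closure of the family. Its elements belong to the Laguerre--P\'olya class and still satisfy \eqref{eq:normalized}.

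Every $g\in\mathcal G$ has a critical point. If $g$ has a zero other than $0$, this is Rolle's theorem. Otherwise $g=Cu^le^{-au^2+bu}$ with $l\ge1$, and $(a,b)\ne(0,0)$ because $g$ is not a monomial; then $l/u-2au+b$ has a real root. Since $(g'/g)'<0$, the critical point is non-degenerate and persists under small perturbations of $g$.

By compactness, every $g\in\mathcal G$ has a critical point $u$ at which $|u|$, $|g(u)|$ and $|g''(u)/g(u)|$ are bounded in terms of $n$ only. For $p=x+r_0u$ this means that $|p-x|\lesssim r_0\lesssim\rho_p$ and $|G(p)|\lesssim B$. This proves the two inequalities. The last sentence of the statement follows from \eqref{eq:rows}.
\end{proof}

\begin{rmrk}\label{rk:turan}
Put $T(G)=(G^{(n)})^2-G^{(n-1)}G^{(n+1)}$. Under the hypothesis of \Cref{lem:critical}, $w_n(G,x)\asymp T(G)(x)^{-1/(2n)}$ for large zeros $x$. We do not need this below, but it follows from the same proof.

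Since $r_0=o(|x|)$ and $\|G\|_{x,r_0/2}\le B$, we have $w_n(G,x)\asymp r_0B^{-1/n}$. So it suffices to see that $T(g)(0)>0$ on $\mathcal G$. For $f$ in the Laguerre--P\'olya class, $f'^2-ff''$ is positive on $\R$ except at multiple zeros, unless $f=Ce^{bu}$. Take $f=g^{(n-1)}$, which is not constant. If $0$ were a multiple zero of $f$, the same fact applied to $g^{(n-2)},\dots,g$ would give $g_0=\dots=g_n=0$. If $f=Ce^{bu}$, then $g$ would be an exponential plus a non-zero polynomial, and would have non-real zeros. Both are impossible.
\end{rmrk}

\begin{prop}\label{prop:necessary}
Let $G\in\cC$ have non-zero zeros $x_1,x_2,\dots$, listed with multiplicity by increasing modulus. Suppose that $\det M(z)=e^{i\beta z}/G(z)$, where $\beta\in\R$ and $M$ is an $n\times n$ matrix function of the form
\begin{equation}\label{eq:M}
M(z)=B_0+zB_1+\sum_x\kappa_x(z)M_x,\qquad\sum_x\|M_x\|<\infty ,
\end{equation}
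the sum being over the zeros of $G$. Then $|G(z)|\gtrsim|\im z|^n(1+|z|)^{-2n}$. Moreover $\sum_{j\le L}w_n(G,x_j)/x_j^2$ is bounded if $n=1$, and is $o((\log L)^{1-1/n})$ if $n\ge2$.
\end{prop}
\begin{proof}
We have $\|M(z)\|\lesssim(1+|z|)^2/|\im z|$ and $|G(z)|^{-2}=|\det M(z)\det M(\bar z)|$. This gives the lower bound, and shows that all multiplicities are at most $n$.

Put $\nu_x=\|M_x\|$ for $x\ne x_1$, and $\nu_{x_1}=\|M_{x_1}\|+1$. For a critical point with $|p|\ge1$ set
\[
a_p=\sum_x\nu_xU_{px}^2,\qquad b_p=\sum_x\nu_xU_{px}.
\]
Note that $a_p\le b_p$ and $\rho_p/|p|\lesssim U_{px_1}$. We also have
\[
|\kappa_x(p)|\le|p|+\frac{2p^2}{|p-x|},\qquad\kappa_x'(p)\le2+\frac{3p^2}{(p-x)^2},\qquad\rho_p|\kappa_x''(p)|\le2\kappa_x'(p).
\]
It follows that
\[
\rho_p\|M(p)\|\lesssim p^2b_p,\qquad\rho_p^2\|M'(p)\|+\rho_p^3\|M''(p)\|\lesssim p^2a_p .
\]

Let $\varphi=\det M$. At $p$ we have $\varphi'=i\beta\varphi$ and $\varphi''=(\rho_p^{-2}-\beta^2)\varphi$. Since $u+|1-u^2|\ge1$ for $u\ge0$, this gives $|\varphi|\le\rho_p|\varphi'|+\rho_p^2|\varphi''|$ at $p$. In the expansion of $\varphi'$ and $\varphi''$, every term contains at least one differentiated entry of $M$. Hence $\rho_p^n|G(p)|^{-1}\lesssim p^{2n}a_pb_p^{n-1}$. By \Cref{lem:critical}, all large zeros $x$ satisfy
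\[
\frac{w_n(G,x)}{x^2}\lesssim a_{p(x)}^{1/n}\,b_{p(x)}^{1-1/n}.
\]

By \Cref{lem:columns}, $\sum_pa_p<\infty$, and any $L$ of the numbers $b_p$ have sum $\lesssim\log(1+L)$. For $j_0$ large, H\"older's inequality gives
\[
\sum_{j_0\le j\le L}\frac{w_n(G,x_j)}{x_j^2}\lesssim\Big(\sum_{|p|\ge|x_{j_0}|/2}a_p\Big)^{1/n}(\log L)^{1-1/n},
\]
with a constant independent of $j_0$ and $L$. The first factor tends to zero as $j_0\to\infty$.
\end{proof}

It remains to pass from functions to operators. We use three known results.

The first is the Weinstein--Aronszajn formula \cite[Chapter IV, \S6]{kato}. Let $A$ be a compact operator on a Hilbert space $\mathcal H$, and let $a,b:\C^n\to\mathcal H$ be linear. At a point $z\ne0$, the order of the meromorphic function
\begin{equation}\label{eq:WA}
\det\big(I_n-zb^*(1-zA)^{-1}a\big)
\end{equation}
equals the algebraic multiplicity of $1/z$ as an eigenvalue of $A+ab^*$, minus its multiplicity as an eigenvalue of $A$.

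The second is the Schur complement formula. Let $T=\left(\begin{smallmatrix}A&a\\b^*&d\end{smallmatrix}\right)$ be a Hilbert--Schmidt operator whose block $d$ is a finite matrix. The corresponding block of $(1-zT)^{-1}$ is the inverse of $E(z)=I-zd-z^2b^*(1-zA)^{-1}a$, and the regularized determinants \cite[Chapter IV]{GK1} satisfy
\begin{equation}\label{eq:schur}
{\det}_2(1-zT)=e^{z\tr d}\,{\det}_2(1-zA)\,\det E(z).
\end{equation}
This is linear algebra when $A$ has finite rank, and follows in general by continuity.

The third is the solution of the problem with one state. Every $G\in\cC_1$ has the expansion
\begin{equation}\label{eq:krein}
\frac1{G(z)}=\mathrm{const}-\sum_x\frac{\kappa_x(z)}{(1+x^2)\,G'(x)}.
\end{equation}
Indeed, the difference of the two sides is entire, of bounded type in both half-planes, and $o(|z|)$ on the imaginary axis. So it has type zero, and it is constant by the Phragm\'en--Lindel\"of principle. By Krein's theorem \cite{krein}, a function with such an expansion is an entry of a Nevanlinna matrix. By de Branges' theorem \cite{debranges}, a normalized Nevanlinna matrix is the monodromy matrix of a canonical system; see also \cite{romanov}. Together with the Krein--de Branges formula for the type, this gives the following statement.

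\begin{theorem*}[Krein, de Branges]
Let $G\in\cC_1$ and $G(0)=0$. There is an integrable family $\mathsf H_t$, $t\in[0,1]$, of real positive semidefinite $2\times2$ matrices with the following properties. If $\dot\eta=z\mathsf H_tJ\eta$ and $\eta(0)=(1,0)$, then the second component of $\eta(1)$ is a non-zero constant multiple of $G(z)$. The type of $G$ is $\int_0^1\sqrt{\det\mathsf H_t}\,dt$.
\end{theorem*}

\begin{proof}[Proof of \Cref{thm:series}]
We prove necessity first.

\fact{1}{The conditions in (b) and (c) are necessary, and so is \eqref{eq:lower} with the same $n$.}
Let $A$ be a second variation with $n$ states and spectrum $\Lambda$. Write $K$ in block form for the splitting $\cV\oplus\cV^\perp$, and put
\[
M(z)=z^{-1}E(z)=z^{-1}I-d-zb^*(1-zA)^{-1}a .
\]
If $\dim\cV^\perp<n$, we complete $M$ to an $n\times n$ matrix by a diagonal block $z^{-1}I$.

The spectral projections $P_\lambda$ of $A$ satisfy $\sum_\lambda\|b^*P_\lambda a\|<\infty$. Moreover
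\[
\frac1z=-\kappa_0(z),\qquad\frac z{1-z/x}=\frac{x^2\kappa_x(z)-x}{1+x^2}.
\]
So $M$ has the form \eqref{eq:M}, and its entries are of bounded type in both half-planes. The operator $K$ has no non-zero eigenvalue, so ${\det}_2(1-zK)=1$. By \eqref{eq:schur},
\[
G(z):=\frac1{\det M(z)}=z^ne^{z\tr d}\,{\det}_2(1-zA).
\]
Hence $G\in\cC$. By \eqref{eq:cartwright} the determinant $F$ exists, and $G=z^nF$. We conclude by \Cref{prop:necessary} and \Cref{lem:zn}.

Now let $A$ be compact and self-adjoint with spectrum $\Lambda$, and suppose that $A+ab^*$ is Volterra. The matrix $M$ in \eqref{eq:WA} again has the form \eqref{eq:M}. The function $1/\det M$ is entire, equals $1$ at the origin, and has exactly the zeros $x_j$. By \eqref{eq:cartwright}, $F$ exists, belongs to $\cC$, and $\det M=e^{i\beta z}/F$ for some real $\beta$. So \Cref{prop:necessary} applies with $G=F$.

\fact{2}{The condition in (c) is sufficient.}
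The hypothesis says that $F\in\cC_n$. Let $A$ be compact and self-adjoint with spectrum $\Lambda$. For each zero $x$ choose a unit eigenvector $e_x$ with eigenvalue $1/x$.

If $n\ge2$, put $a=\sum_x|x|^{-1}\sqrt{w_n(F,x)}\,e_x$. The determinant \eqref{eq:WA} of the perturbation $-aa^*$ is $h(z)=1+za^*(1-zA)^{-1}a$, which has the form \eqref{eq:h}. Hence the spectrum of the self-adjoint operator $A-aa^*$ has determinant $hF\in\cC_{n-1}$. After $n-1$ such steps we are reduced to $n=1$.

If $n=1$, choose $a=\sum a_xe_x$ and $b=\sum b_xe_x$ with real coefficients, $|a_x|=|b_x|$ and $a_xb_x=1/(x^2F'(x))$. By \eqref{eq:krein} the determinant \eqref{eq:WA} equals $1/F$. Therefore $A+ab^*$ is Volterra.

\fact{3}{The condition in (a) is sufficient.}
By \Cref{lem:zn}, $G_0=z^nF$ belongs to $\cC_n$. \Cref{prop:descent} gives functions
\[
G_{l+1}=h_lG_l\in\cC_{n-l-1},\qquad0\le l\le n-2,
\]
all of type $\xi$. Each $h_l$ has a pole at the origin, so $G_l$ vanishes there to order exactly $n-l$. By descending induction on $l$ we construct a second variation $A_l$ with $n-l$ states and infinite dimensional kernel, whose spectrum consists of the reciprocals of the non-zero zeros of $G_l$.

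Apply the Krein--de Branges theorem to $G_{n-1}$. Rescaling time, we may assume that $\mathsf H_t=0$ for $t>1/2$; this makes the kernel infinite dimensional. Write $\mathsf H_t=Z_tZ_t^*$, where $Z_t$ is measurable and has two columns. If $\xi=0$, then $\mathsf H_t$ has rank at most one almost everywhere, and one column is enough. Let $A_{n-1}$ be the second variation defined by $Z_t$.

The function $v=zZ_t^*J\eta$ satisfies $v=zX^*+zKv$. So the second component of $\eta(1)$ is
\[
\int_0^1X_tv(t)\,dt=z\langle(1-zK)^{-1}X^*,X^*\rangle=\frac{z\|X\|_{L^2}^2}{E(z)} .
\]
By \eqref{eq:schur}, its zeros away from the origin are those of ${\det}_2(1-zA_{n-1})$, as required.

Suppose that $A_{l+1}$ has been constructed on the space $\cV$. The meromorphic Herglotz function $-1/h_l$ vanishes at the origin, and its poles $s$ are zeros of $G_{l+1}$. Hence
\[
-\frac1{h_l(z)}=\sigma_\infty z+\sum_s\frac{\sigma_sz}{1-z/s},
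\]
with non-negative summable coefficients. Take unit vectors $e_\infty\in\ker A_{l+1}$ and $e_s\in\ker(A_{l+1}-1/s)$, and put $e=\sqrt{\sigma_\infty}\,e_\infty+\sum\sqrt{\sigma_s}\,e_s$. Then
\[
z\langle(1-zA_{l+1})^{-1}e,e\rangle=-\frac{G_l(z)}{G_{l+1}(z)}.
\]
Let $A_l$ be the compression of $A_{l+1}$ to $\cV\cap e^\perp$. By \eqref{eq:schur}, applied to $T=A_{l+1}$, it has the required spectrum. Its kernel contains $\ker A_{l+1}\cap e^\perp$. It is a second variation: we append the row $e(t)^*$ to $X_t$ and a zero row to $Y_t$, which does not change \eqref{eq:K}.

At the end, $A_0$ has spectrum $\Lambda$, and the $n$ rows of $X$ are non-zero and orthogonal in $L^2$. To make the data bounded, let $\psi$ be the increasing, absolutely continuous bijection of $[0,1]$ with $\psi'$ proportional to $1+\|Z_t\|^2$. The unitary substitution $v=(\tilde v\circ\psi)\sqrt{\psi'}$ replaces $Z$ by the bounded matrix $\tilde Z_{\psi(t)}=Z_t/\sqrt{\psi'(t)}$.
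\end{proof}

\section{Proof of \Cref{thm:main,thm:weyl}}\label{sec:main}

\begin{proof}[Proof of \Cref{thm:main}]
We have seen that \eqref{eq:lower} holds if $\Lambda$ is a spectrum with $n$ states, or is removable with rank $n$. Deleting finitely many terms divides $F$ by a polynomial, and this only affects $c$ and $m$. So \eqref{eq:lower} is necessary in both parts of the theorem.

Conversely, assume \eqref{eq:lower}. In the upper half-plane the function $(z+i)^{-m}/F(z+i)$ is bounded. So is $F(z)/F(z+i)$, as one sees factor by factor. Hence $F$ is of bounded type, and $F\in\cC$. Its zeros have multiplicity at most $n$.

Add to $\Lambda$ any $m$ distinct non-zero real numbers which do not belong to it. The new determinant is $PF$, where $P$ is a polynomial of degree $m$. For a large zero $x$ and $0<r\le|x|$ we have
\[
\|PF\|_{x,r}\ge|P(x+ir)F(x+ir)|\gtrsim r^n .
\]
So the weights $w_n(PF,x)$ are bounded. Since $\sum\lambda_j^2<\infty$, \Cref{thm:series} shows that the enlarged sequence is a spectrum with $n$ states and is removable with rank $n$.

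It remains to delete the $m$ new eigenvalues. For a second variation, we append the corresponding eigenvectors to the rows of $X_t$, and zero rows to $Y_t$. This proves (i), with $n+m$ states.

For (ii) we show directly that $F\in\cC_{n'}$ for large $n'$. Let $x$ be a large zero and $n'\ge n$. For $0<r\le|x|$, \eqref{eq:lower} gives $\|F\|_{x,r}\gtrsim r^n|x|^{-m}$. Apply the proof of \Cref{lem:critical} with $n'$ in place of $n$. There $r_0\lesssim\rho_p=o(|x|)$ and $B\ge\|F\|_{x,r_0/2}$, where $p=p(x)$. Hence
\[
w_{n'}(F,x)\le r_0B^{-1/n'}\lesssim\rho_p^{1-n/n'}|x|^{m/n'}\le(1+\rho_p)\,|x|^{m/n'}.
\]
The intervals $(p-\rho_p,p+\rho_p)$ lie in distinct gaps, and there are $O(R)$ zeros with $|x|\le R$. So the weights of the zeros with $R\le|x|\le2R$ have sum $O(R^{1+m/n'})$. For $n'>m$ this gives $F\in\cC_{n'}$, and \Cref{thm:series}(c) applies.
\end{proof}

The necessity part of \Cref{thm:weyl} is a classical argument with the indicator function. Sufficiency uses \Cref{thm:main}.

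\begin{proof}[Proof of \Cref{thm:weyl}]
Assume \eqref{eq:twoterm}. For $r>0$ put $\varepsilon(\pm r)=\pm(N_\pm(r)-\xi r/\pi-\Delta_\pm r^\alpha)$. Then $\varepsilon(s)$ is $O(|s|^\alpha)$ near the origin and $o(|s|^\alpha)$ at infinity. Integration by parts shows that the determinant exists, and that for $z=re^{i\phi}$ with $0<\phi<\pi$
\begin{equation}\label{eq:potential}
\log|F(z)|=\xi\im z+\frac{\pi r^\alpha}{\sin\pi\alpha}\,\Theta(\phi)+\re\int_\R\frac{z\,\varepsilon(s)}{s(z-s)}\,ds ,
\end{equation}
where $\Theta(\phi)=\Delta_+\cos\alpha(\pi-\phi)+\Delta_-\cos\alpha\phi$. The inequalities \eqref{eq:cos} say that $\Theta(\pi)\ge0$ and $\Theta(0)\ge0$. As $\alpha<1$, they are equivalent to $\Theta\ge0$ on $[0,\pi]$. By dominated convergence, the integral in \eqref{eq:potential} is $o(r^\alpha)$ on each ray.

Suppose that $\Lambda$ is the spectrum of a second variation. By \eqref{eq:lower}, for large $C$ the harmonic function $u=\log|F|+m\log|z+i|+C$ is positive in $\im z>1$. Since $u(iy)/y\to\xi$, the Poisson representation gives $u(z)\ge\xi(\im z-1)$. Comparing with \eqref{eq:potential} along rays, we get $\Theta\ge0$.

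Conversely, suppose that $\Theta\ge0$ and that $\varepsilon$ is bounded. Such sequences exist, because $\xi r/\pi+\Delta_\pm r^\alpha$ is eventually non-decreasing. The integral in \eqref{eq:potential} is then at most $C\log\big((2+|z|)^2/\im z\big)$ in modulus. So \eqref{eq:lower} holds for any integer $n\ge C$, with $m=2n$, and \Cref{thm:main} applies.
\end{proof}

\section{The number of states of an optimal control problem}\label{sec:control}

\subsection{An isospectral normal form}

The operators constructed in \Cref{thm:series}(a) come from very simple problems. Let $y,e_1,\dots,e_n:[0,1]\to\R^k$ be bounded and measurable, and let $\delta\in\{0,1\}$. Consider the cost and the control system
\begin{equation}\label{eq:LQ}
\int_0^1\Big(\frac\delta2|u|^2-q_1\langle y(t),u\rangle\Big)dt,\qquad\dot q_i=\langle e_i(t),u\rangle,\qquad q(0)=q(1)=0\in\R^n.
\end{equation}
Let $X_t$ have rows $e_i(t)^*$, and let $Y_t$ have first row $y(t)^*$ and the other rows zero. An integration by parts shows that the cost equals $\frac12\langle(\delta+A)u,u\rangle$. The extremal $u=0$ is regular if $\delta=1$ and totally singular if $\delta=0$. The states $q_2,\dots,q_n$ only impose isoperimetric constraints, and $K-K^*$ has rank at most two.

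\begin{thm}\label{thm:normal}
Let $\Lambda$ be the spectrum of a second variation with $n$ states and any number of controls. Then it is also the spectrum of the operator $A$ of a problem \eqref{eq:LQ} with $n+1$ states and two controls. One control is enough if the capacity is zero.

If $n_*$ is the least integer for which $S_{n_*}(L)$ is bounded, then the least number of states of a second variation with spectrum $\Lambda$ is $n_*$ or $n_*-1$.
\end{thm}
\begin{proof}
By \Cref{thm:series}(a), both claims follow if we show that $S_{n+1}(L)$ is bounded. The definition of the weights gives $w_{n+1}(F,x)^{n+1}\le|x|\,w_n(F,x)^n$, that is,
\[
|\lambda_j|^3w_{n+1}(F,x_j)\le\big(|\lambda_j|^3w_n(F,x_j)\big)^{n/(n+1)}(\lambda_j^2)^{1/(n+1)}.
\]
Since $F\in\cC$ we have $|\lambda_j|\lesssim1/j$. By H\"older's inequality and \Cref{thm:series}(b), the terms with $2^l\le j<2^{l+1}$ have sum $O(l\,2^{-l/(n+1)})$.
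\end{proof}

\subsection{Two examples}

The first example shows that the number of states depends on the lower order terms of the eigenvalues.

\begin{exmpl}\label{ex:harmonic}
Let $a\ge-1/2$ and $\gamma\ge0$. Let $\Lambda$ consist of the numbers $\pm1/s_j$, $j\ge1$, where the $s_j$ are positive and distinct, and for large $j$
\[
s_j=j+a+\delta_j,\qquad\delta_j=-\frac\gamma{2\log j}.
\]
If $\gamma=0$, then $F$ equals $1/\big(\Gamma(1+a+z)\Gamma(1+a-z)\big)$ up to a rational factor of degree zero. Since $\delta_{j+1}-\delta_j=O(1/j)$, Taylor's formula, applied to the logarithm of each factor, shows that the shifts $\delta_j$ change $\log|F(s+i)|$ by $-2\sum_{j\le s}\delta_j/j+O(1)$. Thus
\[
|F(s+i)|\asymp s^{-1-2a}(\log s)^\gamma\qquad\text{as }s\to+\infty.
\]
The sequence is a spectrum by \Cref{thm:weyl}, so $F\in\cC$. Its gaps have length $\asymp1$, and so $|F(s_j+ir)|\gtrsim r^n|F(s_j+i)|$ for all $r>0$. Also $\|F\|_{s_j,1}\le\max_{|s-s_j|\le1}|F(s+i)|$. Therefore
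\[
w_n(F,\pm s_j)\asymp j^{(1+2a)/n}(\log j)^{-\gamma/n}.
\]
For $\gamma=0$, \Cref{thm:series} gives a complete answer: \emph{the sequence $\pm1/(j+a)$, $j\ge1$, is a spectrum with $n$ states if and only if $n>a+1/2$.}

Now let $n\ge2$, $a=n-1/2$ and $1<\gamma<n$. Add to $\Lambda$ any $n-1$ new pairs $\pm\lambda$. The weights $w_1$ of the enlarged sequence are $\asymp j^2(\log j)^{-\gamma}$, so it is a spectrum with one state. A pair $\pm\lambda$ is deleted by one constraint, namely orthogonality to the sum of its two unit eigenvectors. Hence $\Lambda$ is a spectrum with $n$ states, although $S_n(L)\asymp(\log L)^{1-\gamma/n}$. Letting $\gamma\to1$, we see that the exponent in \Cref{thm:series}(b) is optimal.
\end{exmpl}

\begin{exmpl}\label{ex:split}
\emph{There is a spectrum with two states which is not a finite union of spectra with one state.}

Let $k_l-3$ be the exponent of $2$ in the integer $l$, and put $m_l=k_1+\dots+k_{l-1}$. Then $m_l\sim4l$, and each value $k_l=k\ge3$ is taken along an arithmetic progression. Set
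\[
R_l=\exp\big((l!)^2\big),\qquad\epsilon_l=R_l^{-(m_l-k_l)/(k_l-2)},\qquad T_l=\{R_l+j\epsilon_l:0\le j<k_l\}.
\]
Let $\Lambda$ consist of the reciprocals of the points of $T=\bigcup_lT_l$. Its determinant $F$ has order zero and positive zeros, and so belongs to $\cC$.

Let $T'\subset T$ have $m'$ points in $T_1\cup\dots\cup T_{l-1}$ and $k'$ points in $T_l$. For $z=x+ir$, with $x\in T_l$ and $0\le r\le x$, the determinant with zeros $T'$ has modulus
\begin{equation}\label{eq:cluster}
R_l^{m'-k'+o(1)}\prod_{x'\in T'\cap T_l}|z-x'| .
\end{equation}
For $T'=T$ the product is at least $r^2\epsilon_l^{k_l-2}$. So $w_2(F,x)\le R_l^{o(1)}$, and $\Lambda$ is a spectrum with two states.

Suppose that $T$ is partitioned into finitely many sets $T^i$, each corresponding to a second variation with one state. Let $\theta_i(l)$ be the proportion of the first $m_l$ points which belong to $T^i$. If $T^i$ is infinite, its determinant satisfies $|F_i'(x)|\gtrsim x^{-3}$ on $T^i$, by \Cref{thm:series}(b). By \eqref{eq:cluster}, as $l\to\infty$ with $k_l=k$ fixed,
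\begin{equation}\label{eq:share}
\#(T^i\cap T_l)\le1+(k-2)\theta_i(l)+o(1).
\end{equation}

Among the limit points $\theta$ of the vectors $\theta(l)$, choose one whose support $I$ has the largest cardinality. By Dirichlet's theorem there is an integer $q\ge2$ such that every $q\theta_i$ is as close as we wish to an integer $q_i$. We can thus arrange that $\sum_{i\in I}q_i=q$, and that $(q-1)\theta_i<q_i$ for $i\in I$. Take $k=q+1$. If $l$ is large, $k_l=k$ and $\theta(l)$ is close to $\theta$, then by \eqref{eq:share} the sets $T^i$ with $i\in I$ contain at most $q$ of the $q+1$ points of $T_l$.

Fix a small $\tau>0$, and let $l_0\to\infty$ with $\theta(l_0)\to\theta$. For $l_0\le l\le(1+\tau)l_0$ the vector $\theta(l)$ stays close to $\theta$. In this range the sets $T^i$ with $i\notin I$ therefore receive $\gtrsim l_0$ points. So the vectors $\theta(\lfloor(1+\tau)l_0\rfloor)$ have a limit point whose support is strictly larger than $I$. This is a contradiction.
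\end{exmpl}

\begin{thebibliography}{99}

\bibitem{agrachev} A.~A.~Agrachev, \emph{Spectrum of the second variation}, Proc. Steklov Inst. Math. \textbf{304} (2019), 26--41; arXiv:1807.10527.

\bibitem{BY} A.~D.~Baranov and D.~V.~Yakubovich, \emph{One-dimensional perturbations of unbounded selfadjoint operators with empty spectrum}, J. Math. Anal. Appl. \textbf{424} (2015), 1404--1424.

\bibitem{baranzini} S.~Baranzini, \emph{Operators arising as second variation of optimal control problems and their spectral asymptotics}, J. Dyn. Control Syst. \textbf{29} (2023); arXiv preprint, July 2021.

\bibitem{debranges} L.~de Branges, \emph{Hilbert Spaces of Entire Functions}, Prentice-Hall, 1968.

\bibitem{GK1} I.~C.~Gohberg and M.~G.~Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., 1969.

\bibitem{GK2} I.~C.~Gohberg and M.~G.~Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.

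\bibitem{kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{krein} M.~G.~Krein, \emph{On the indeterminate case of the Sturm--Liouville boundary problem in the interval $(0,\infty)$}, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{16} (1952), 293--324.

\bibitem{levinzeros} B.~Ya.~Levin, \emph{Distribution of Zeros of Entire Functions}, revised ed., Amer. Math. Soc., 1980.

\bibitem{levin} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc., 1996.

\bibitem{malamud} S.~M.~Malamud, \emph{Inverse spectral problem for normal matrices and the Gauss--Lucas theorem}, Trans. Amer. Math. Soc. \textbf{357} (2005), 4043--4064.

\bibitem{pereira} R.~Pereira, \emph{Differentiators and the geometry of polynomials}, J. Math. Anal. Appl. \textbf{285} (2003), 336--348.

\bibitem{romanov} R.~Romanov, \emph{Canonical systems and de Branges spaces}, arXiv:1408.6022.

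\end{thebibliography}
\end{document}
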